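\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ET}{E_{\mathcal{T}}}
\newcommand{\rh}{\widehat{\rho}_\tau^{\,k}}
\newcommand{\oD}{\overline{\Delta}}

\title{Asymptotic Normality of QuACC through Conditioning:\\ A Short Proof via the Binomial Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantile-specific graphs describe which variables tend to be extreme together. Khan et al.\ (2024) learn such graphs with QuACC, a conditional concordance probability, and their main theorem asserts that its estimate on a held-out fold is asymptotically normal. We give a short, self-contained proof. Given the training data, the held-out count is exactly binomial, so only its success probability has to be expanded. The argument needs no uniform convergence and no comparison with a statistic built from the true quantiles, and it treats both tails and both parametric and slower rates at once. The theorem is false as printed: one variance term is miscalculated, and pointwise conditions on the fitted quantiles do not suffice. We show this by counterexamples and prove the corrected statement, together with a converse.
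\end{abstract}

\section{Introduction}
\label{s:intro}

Constraint-based structure learning builds a graph from a sequence of conditional independence tests, so the graph is only as reliable as the distribution theory behind those tests. In biomedical data the dependence of interest often lies in the tails. Two biomarkers may be nearly unrelated at typical levels and still reach extreme levels together.

To detect such behavior, \citet{khan} introduced Quantile Association via Conditional Concordance (QuACC),
\[
\rho_\tau=\begin{cases}
P\{Y>Q_Y(\tau|Z),\ X>Q_X(\tau|Z)\} & \text{if }\tau\ge 0.5,\\
P\{Y<Q_Y(\tau|Z),\ X<Q_X(\tau|Z)\} & \text{if }\tau<0.5,
\end{cases}
\]
where $Q_L(\tau|Z)$ is the $\tau$th conditional quantile of $L\in\{Y,X\}$ given covariates $Z$. Their estimator fits the two quantile functions on training data and counts concordant observations in a held-out fold. Their Theorem~1 gives it a normal limit, with a variance that adds a contribution from the fits to a contribution from the fold.

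The original proof compares the estimator with an oracle statistic that uses the true quantiles. It controls the difference by a uniform convergence lemma resting on \citet{heshao}, finds the variance of the oracle by a covariance calculation, and then linearizes in the fitted quantiles. The simplest alternative known to us is the standard cross-fitting argument \citep{chernozhukov,kennedy}. It replaces uniform convergence by a conditional Chebyshev inequality. It still needs the oracle statistic and its central limit theorem, mean-square convergence of the fitted indicators, and a bound on the resulting remainder, in addition to the linearization. Limit theory for related quantile association statistics is developed by \citet{li}, \citet{xie} and \citet{petersen}.

In this work we remove the oracle, and with it the remainder. The law of the estimator depends on the fitted functions through a single random number, the success probability of a binomial count. One characteristic function estimate and the linearization of that number then make up the whole proof.

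The ingredients are classical. The binomial law of a held-out count underlies test set bounds for classifiers \citep{langford}, and conditional normality on a single split is well known \citep[see][Section~1]{fava}. Adding a conditional normal limit to an unconditional one is a device used by \citet{schenker} and \citet{chenrao}. The linearization is the usual one for two-step estimators \citep{newey}, and its weights are those of \citet{khan}. Our contribution is to show that these ideas suffice, and to identify the statement that they prove. That statement has to differ from the printed one, which is false. In particular, the fold contributes $\rho_\tau(1-\rho_\tau)$ to the variance.

Section~\ref{s:methods} states the theorem and lists its differences from the printed version. Section~\ref{s:examples} gives the counterexamples that call for them. The complete proof is in Appendix~A, which uses none of the results cited above.

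\section{Methods}
\label{s:methods}

\subsection{Estimation of QuACC}

Fix $\tau\in(0,1)$. Let $(Y,X,Z)$ and $(Y_i,X_i,Z_i)$, $i\ge1$, be i.i.d., with $Y$ and $X$ continuously distributed given $Z$. The first $n$ indexed observations are split, independently of their values, into a fold $S_k$ of size $n_k$ and a training set of size $n_{-k}$. Let $\T$ be the $\sigma$-field generated by the split, the training data and any independent randomization used in fitting, and put $\ET=E(\,\cdot\,|\T)$. The generic observation $(Y,X,Z)$ is independent of $\T$.

Write $Q(z)=(Q_Y(\tau|z),Q_X(\tau|z))$. Let $\widehat Q=(\widehat Q_Y,\widehat Q_X)$ be a jointly measurable estimate of $Q$ from the training set, with error $\Delta=(\Delta_Y,\Delta_X)=\widehat Q-Q$. To handle both tails together, let $\lessgtr$ mean $>$ when $\tau\ge0.5$ and $<$ when $\tau<0.5$. The estimator and the conditional concordance function are
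\[
\rh=\frac1{n_k}\sum_{j\in S_k}I\{Y_j\lessgtr\widehat Q_Y(Z_j),\ X_j\lessgtr\widehat Q_X(Z_j)\},
\qquad
G_z(y,x)=P(Y\lessgtr y,\ X\lessgtr x\mid Z=z).
\]
Thus $\rho_\tau=E\,G_Z(Q(Z))$. Given $\T$, the summands of $\rh$ are i.i.d.\ indicators, so
\begin{equation}
n_k\rh\mid\T\ \sim\ \mathrm{Binomial}(n_k,p_n),
\qquad p_n=\ET\,G_Z(\widehat Q(Z)).
\label{eq:binom}
\end{equation}

\subsection{Asymptotic behavior of $\rh$}

Throughout, $b_n$ is a deterministic sequence with
\[
b_n\to\infty,\qquad b_n/n_k\to\lambda\in[0,1].
\]
Parametric models have $b_n=n_k$ and $\lambda=1$. Flexible models of dimension $s\to\infty$ have $b_n=n_k/s$ and $\lambda=0$. Normal laws are allowed to be degenerate. We use three conditions.

\begin{enumerate}
\item[A1] There is a constant $B$ such that, for almost every $z$, the function $G_z$ is differentiable at $Q(z)$ and $|G_z(Q(z)+h)-G_z(Q(z))|\le B\|h\|$ for all $h\in\mathbb R^2$.
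\item[A2] For some $r>1$, $\ \|\Delta\|_r:=\{\ET\|\Delta(Z)\|^r\}^{1/r}=O_p(b_n^{-1/2})$.
\end{enumerate}

Write $\nabla G_z(Q(z))=\eta\,w(z)$, where $\eta=-1$ for $\tau\ge0.5$ and $\eta=1$ otherwise. Then $w=(w_Y,w_X)$ has nonnegative entries and $\|w\|\le B$. For $L\in\{Y,X\}$, define the mean weight and the weighted average error by
\[
\kappa_L=E\,w_L(Z),\qquad \oD_L=\ET\{w_L(Z)\Delta_L(Z)\}/\kappa_L .
\]
We set $\oD_L=0$ if $\kappa_L=0$, and also on the event $\|\Delta\|_r=\infty$, whose probability tends to zero.

\begin{enumerate}
\item[A3] $b_n^{1/2}(\oD_Y,\oD_X)$ converges in distribution to a centered normal vector with variances $\sigma^2_{Q_Y},\sigma^2_{Q_X}$ and covariance $V_{XY}(\tau)$.
\end{enumerate}

The weight $w_X(z)$ is the density of $X$ at $Q_X(\tau|z)$ given $Z=z$ and $Y\lessgtr Q_Y(\tau|z)$, multiplied by $P\{Y\lessgtr Q_Y(\tau|z)\mid Z=z\}$, and symmetrically for $w_Y$. By the law of large numbers, $\kappa_Y$ and $\kappa_X$ are therefore the constants of \citet{khan}.

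\begin{theorem}
\label{thm}
Under A1--A3,
\[
b_n^{1/2}(\rh-\rho_\tau)\overset{d}{\to}N(0,\Sigma_\tau),
\qquad
\Sigma_\tau=\kappa_Y^2\sigma^2_{Q_Y}+\kappa_X^2\sigma^2_{Q_X}+2\kappa_Y\kappa_XV_{XY}(\tau)+\lambda V(\tau),
\]
where $V(\tau)=\rho_\tau(1-\rho_\tau)$. Thus $V(\tau)$ enters in full for parametric models and disappears for flexible ones.

Conversely, under A1 and A2, if $b_n^{1/2}(\rh-\rho_\tau)$ has a centered normal limit, then so does
\[
H_n=b_n^{1/2}(\kappa_Y\oD_Y+\kappa_X\oD_X).
\]
\end{theorem}

The converse shows that the only part of A3 that the proof uses, the normal limit of $H_n$, is necessary.

\paragraph{Relation to the printed statement}
\citet{khan} assume a growth bound on the covariates (C1), upper and lower density bounds (C2), an error $o_p(\sqrt{s/n})$ at any covariate value (C3), and continuous differentiability of $G_z$ (C4). Their proof further assumes that $b_n^{1/2}(\widehat Q-Q)$ is asymptotically normal. Theorem~\ref{thm} has the same estimator, quantile levels, rates and variance decomposition as theirs. The differences are as follows.

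\begin{enumerate}
\item \emph{Smoothness.} C4 is printed with ``unbounded'' partial derivatives, which we read as ``bounded''. It then implies A1. Alternatively, A1 follows from differentiability and the bound on the conditional densities used in their proof. We do not need C1, lower density bounds, a joint density, or continuity of the derivatives.

\item \emph{Rate.} If C3 holds uniformly in $z$, it implies both A2 and A3, with a zero covariance matrix. A2 also admits errors of exact order $b_n^{-1/2}$, which are needed for the first three terms of $\Sigma_\tau$ to matter. If C3 holds only pointwise, the conclusion can fail (Example~2).

\item \emph{Normality of the fits.} Their assumption does not specify a value of $z$, and their proof moves the error outside the average over covariates. When the error does not depend on $z$, that step is valid and their assumption gives A3. If the assumption is read as weak convergence to a centered Gaussian element of $L^r(P_Z)$, it gives A2 and A3 by continuous mapping. Normality at each separate $z$ is not enough (Example~3).

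\item \emph{Variance.} We take $V_{XY}(\tau)$ to be the asymptotic covariance of the errors, as their proof does, although their statement displays an empirical covariance of fitted values. With $\alpha=\min(\tau,1-\tau)$, their statement has
\begin{equation}
\alpha^2(1-\alpha)^2+(1-2\alpha)^2(\rho_\tau-\alpha^2)
\label{eq:printed}
\end{equation}
in place of $\rho_\tau(1-\rho_\tau)$. This value is incorrect (Example~1). We also read their $\overset{p}{\to}$ as convergence in distribution.
\end{enumerate}

The variance is explicit for linear quantile regression. Put $\psi_L=\tau-I\{L<Q_L(\tau|Z)\}$, and let $f_L(\cdot|z)$ be the conditional density of $L$. The next condition is the usual Bahadur representation; see \citet[Chapter~4]{koenker} for conditions under which it holds.

\begin{enumerate}
\item[A4] For $L\in\{Y,X\}$, $Q_L(\tau|z)=z^T\beta_L$, the matrices $D_0=E\,ZZ^T$ and $D_{1,L}=E\{f_L(Z^T\beta_L|Z)ZZ^T\}$ are finite and positive definite, and $\widehat Q_L(z)=z^T\widehat\beta_L$ with
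\[
\widehat\beta_L-\beta_L=D_{1,L}^{-1}\,\frac1{n_{-k}}\sum_{i\notin S_k}Z_i\psi_{L,i}+o_p(n_{-k}^{-1/2}).
\]
\end{enumerate}

\begin{corollary}
\label{cor}
Assume A1 and A4, with $n_k\to\infty$ and $n_k/n_{-k}\to\gamma<\infty$. Let $\bar z_L=E\{w_L(Z)Z\}/\kappa_L$, or $\bar z_L=0$ if $\kappa_L=0$. Then Theorem~\ref{thm} applies with $b_n=n_k$ and
\begin{align*}
\sigma^2_{Q_L}&=\gamma\,\tau(1-\tau)\,\bar z_L^TD_{1,L}^{-1}D_0D_{1,L}^{-1}\bar z_L,\\
V_{XY}(\tau)&=\gamma\,\bar z_Y^TD_{1,Y}^{-1}\,E(\psi_Y\psi_XZZ^T)\,D_{1,X}^{-1}\bar z_X.
\end{align*}
\end{corollary}

\noindent\textbf{Proof:} Given $Z$, the variable $\psi_L$ has mean $0$ and variance $\tau(1-\tau)$. Apply the multivariate central limit theorem to $(Z\psi_Y,Z\psi_X)$ in A4. Since $|\Delta_L(z)|\le\|z\|\,\|\widehat\beta_L-\beta_L\|$, A2 holds with $r=2$. Since $\oD_L=\bar z_L^T(\widehat\beta_L-\beta_L)$, A3 holds with the stated covariance matrix. \hfill$\square$

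\section{Counterexamples}
\label{s:examples}

These examples explain the corrections and are not part of the proof. In each, $\tau=0.5$, $b_n=n_k$, and $Y,X,Z$ are independent, with $Y,X$ standard normal and $Z$ uniform on $(0,1)$. Then $Q=0$, $\rho_\tau=1/4$, and the weights are positive constants. Conditions C1, C2, C4 and A1 hold. Put $\delta=n_k^{-1/2}$.

\paragraph{Example 1: the printed variance}
Take $\widehat Q=Q$. Then C3 holds under any reading, and the three variance terms due to the fits vanish. The count $n_k\rh$ is $\mathrm{Binomial}(n_k,1/4)$, so the limiting variance is $3/16$, whereas \eqref{eq:printed} gives $1/16$. This is so for any continuous marginals, so reading C4 literally does not help. The gap persists when the quantiles are estimated: for training-sample medians and five equal folds, Corollary~\ref{cor} with a constant regressor gives $\Sigma_\tau=7/32$, and using \eqref{eq:printed} gives $3/32$.

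The source of the error can be located. If $I_L=I\{L\lessgtr Q_L(\tau|Z)\}$, then $(I_L-\alpha)^2=\alpha(1-\alpha)+(1-2\alpha)(I_L-\alpha)$. Hence \eqref{eq:printed} is the second moment of $(I_Y-\alpha)(I_X-\alpha)$, while the estimator averages the uncentered product $I_YI_X$.

\paragraph{Example 2: a pointwise rate}
For $n_k>9$, take $\widehat Q_X=0$ and
\[
\widehat Q_Y(z)=2\,I\{z<\delta\}-I\{z>1-2\delta\}.
\]
At each $z\in(0,1)$ the error is eventually zero, so C3 holds pointwise. A3 holds because $\oD_Y=\oD_X=0$. However, $p_n=1/4+c\delta$ with $c=\Phi(1)-\{\Phi(0)+\Phi(2)\}/2$, which is positive because the normal distribution function $\Phi$ is strictly concave on $[0,\infty)$. By Lemma~\ref{l:binom} below, the limit law is $N(c,3/16)$, which is not centered. Since $\|\Delta\|_1=4\delta$, this also shows that $r=1$ cannot be allowed in A2.

\paragraph{Example 3: pointwise normality}
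Let $(U,U')$ be the pair $(Y_i,X_i)$ of one training observation. Take $\widehat Q_X=0$, and let $\widehat Q_Y(z)$ equal $\delta U$ for $z<1/2$ and $\delta U\operatorname{sign}(U')$ otherwise. Then A2 holds, and $n_k^{1/2}\Delta_Y(z)$ is standard normal for every $z$. But $H_n=\kappa_YU\,I\{U'>0\}$ has a fixed law with an atom of mass $1/2$. By the converse in Theorem~\ref{thm}, the estimator has no centered normal limit.

\section{Conclusion}

The normal limit of QuACC on a held-out fold follows from the binomial law of the count and a first-order expansion of its success probability. The same argument gives the correct fold variance, and shows that the fitted quantiles matter to first order only through a weighted average of their errors.

Like the original theorem, ours concerns one fold. Pooling folds requires their joint law, because each fold is used to train the fits for the others. For flexible fits such as quantile forests, A2 and A3 must be checked for the method at hand, and pointwise variances cannot simply be substituted into $\Sigma_\tau$. We make no claim about the pooled test statistic or the forest corollary of \citet{khan}.

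\appendix
\section*{Appendix A: Technical Proofs}

Lemma~\ref{l:binom} accounts for the held-out fold, and Lemma~\ref{l:linear} for the training set.

\begin{lemma}
\label{l:binom}
If $p_n\to\rho_\tau$ in probability, then for every real $t$,
\[
E\,e^{it\sqrt{b_n}(\rh-\rho_\tau)}
=e^{-\lambda V(\tau)t^2/2}\;E\,e^{it\sqrt{b_n}(p_n-\rho_\tau)}+o(1).
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{l:binom}}
Put $u=t\sqrt{b_n}/n_k$ and $v=p_n(1-p_n)$, and let $\varphi$ be the characteristic function of a centered $\mathrm{Bernoulli}(p_n)$ variable. Both $\varphi(u)$ and $e^{-vu^2/2}$ equal $1-vu^2/2+O(|u|^3)$, with an absolute constant. Both have modulus at most one, so their $n_k$th powers differ by $O(n_k|u|^3)=O(n_k^{-1/2})$. By \eqref{eq:binom},
\[
\ET\,e^{it\sqrt{b_n}(\rh-p_n)}=\varphi(u)^{n_k}
=e^{-(b_n/n_k)vt^2/2}+O(n_k^{-1/2})\ \overset{p}{\to}\ e^{-\lambda V(\tau)t^2/2}.
\]
The left side is bounded, so it also converges in $L^1$. Multiply by $e^{it\sqrt{b_n}(p_n-\rho_\tau)}$, which is $\T$-measurable and of modulus one, and take expectations. \hfill$\square$

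\begin{lemma}
\label{l:linear}
Under A1 and A2, $\ \sqrt{b_n}(p_n-\rho_\tau)=\eta H_n+o_p(1)$.
\end{lemma}

\paragraph{Proof of Lemma \ref{l:linear}}
By A1, for almost every $z$,
\[
G_z(Q(z)+h)=G_z(Q(z))+\eta\,w(z)^Th+\|h\|\,\varepsilon(z,h),
\]
where $|\varepsilon|\le2B$ and $\varepsilon(z,h)\to\varepsilon(z,0)=0$ as $h\to0$. Put $\varepsilon_n=\varepsilon(Z,\Delta(Z))$ and $r'=r/(r-1)$. Substitute $z=Z$ and $h=\Delta(Z)$, apply $\ET$, and use H\"older's inequality. On the event $\|\Delta\|_r<\infty$, this gives
\[
\bigl|\sqrt{b_n}(p_n-\rho_\tau)-\eta H_n\bigr|
\le\sqrt{b_n}\,\|\Delta\|_r\cdot\bigl(\ET|\varepsilon_n|^{r'}\bigr)^{1/r'}.
\]
The first factor is $O_p(1)$ by A2. For the second, A2 and the conditional Markov inequality give $\Delta(Z)\to0$ in probability. Every subsequence thus has a further subsequence along which $\Delta(Z)\to0$ almost surely. Along it $\varepsilon_n\to0$ almost surely, because $Z$ does not depend on $n$. By bounded convergence $E|\varepsilon_n|^{r'}\to0$, so the second factor is $o_p(1)$. \hfill$\square$

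\paragraph{Proof of Theorem \ref{thm}}
By A1 and A2, $|p_n-\rho_\tau|\le B\|\Delta\|_r=o_p(1)$. The two lemmas therefore give
\[
E\,e^{it\sqrt{b_n}(\rh-\rho_\tau)}=e^{-\lambda V(\tau)t^2/2}\;E\,e^{it\eta H_n}+o(1).
\]
Under A3, $\eta H_n$ has a centered normal limit with variance $\kappa_Y^2\sigma^2_{Q_Y}+\kappa_X^2\sigma^2_{Q_X}+2\kappa_Y\kappa_XV_{XY}(\tau)$. The right side then tends to $e^{-\Sigma_\tau t^2/2}$, and L\'evy's continuity theorem gives the first claim.

Conversely, if the left side tends to $e^{-\Sigma t^2/2}$ for every $t$, then $E\,e^{itH_n}\to e^{-\{\Sigma-\lambda V(\tau)\}t^2/2}$. Characteristic functions are bounded by one, so $\Sigma\ge\lambda V(\tau)$ and $H_n\overset{d}{\to}N(0,\Sigma-\lambda V(\tau))$. \hfill$\square$

\end{document}
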